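\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Np}{N^{\mathrm{pack}}}

\title{When Does the Volume Bound for Credal Sets Hold?\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The volume of a credal set is a natural candidate for measuring epistemic uncertainty. The main theorem of Sale, Caprio, and H\"ullermeier (2023) uses packings by balls of radius $r$ to bound the volume that such a set retains under a perturbation of size $\epsilon$. In this paper, we show that the theorem is false as stated, for every number of labels $d\geq 2$, so that it cannot be proved at full strength. We then determine what is true. For credal sets that contain a ball of radius $r$, the bound is valid in general exactly when $\epsilon/r$ does not exceed an explicit threshold, asymptotic to $(\ln 2)/d$. On this whole range, a geometric series proves it in a few lines, with no packing argument. The conclusion originally drawn from the bound, that volume concentrates near the boundary, is recovered in sharp form by a single dilation.
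\end{abstract}

\section{Introduction}\label{sec:intro}
A learning system that is to be trusted should report how much it does not know. It is customary to separate \emph{aleatoric} uncertainty, which is due to randomness in the data, from \emph{epistemic} uncertainty (EU), which is due to limited knowledge \citep{hw}. In the theory of imprecise probabilities \citep{walley}, the latter is expressed by predicting a convex set of distributions, called a \emph{credal set}. One then needs a number that summarizes how large this set is.

\citet{sch} ask whether the volume can serve this purpose. Their main result, Theorem~1 of their paper, compares the volume of a set with that of a nearby subset. They derive it from properties of sphere packings, and they conclude that the volume is not robust when there are many labels. Our aim is to replace the packing argument by an elementary one. This turns out to require a correction of the statement.

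\textbf{Contributions.} We refute the theorem as stated, using two concentric balls (Example~\ref{ex:balls}). We then give a short, self-contained proof of a sharp bound on the same quantity (Theorem~\ref{thm:main}). It implies the original inequality under three additional assumptions, none of which can be dropped (Proposition~\ref{prop:sharp}). Finally, we prove the concentration of volume and the lack of robustness that the original theorem was meant to express (Theorem~\ref{thm:shell}).

\textbf{Structure of the paper.} Notation is fixed in Section~\ref{sec:setting}. In Section~\ref{sec:related} we recall the original statement and credit the earlier work that we draw on. Our results are stated in Section~\ref{sec:geometry} and summarized in Section~\ref{sec:concl}. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:radstrom} records the classical cancellation law related to Theorem~\ref{thm:main}.

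\section{Credal Sets in Classification}\label{sec:setting}
Consider a classification problem with $d\geq 2$ labels. Distributions on the labels are the points of the unit simplex $\Delta^{d-1}$, which spans the hyperplane $H\coloneqq\{p\in\mathbb{R}^d:\sum_j p_j=1\}$.

\begin{definition}[Credal set]
A \emph{credal set} is a nonempty convex subset of $\Delta^{d-1}$.
\end{definition}

We write $\|\cdot\|$ for the Euclidean norm, $d_H$ for the associated Hausdorff distance, $\Vol$ for the $(d-1)$-dimensional Lebesgue measure on $H$, and $B_r(z)$ for the closed ball in $H$ with center $z$ and radius $r$. The \emph{packing number} $\Np_r(K)$ is the largest number of pairwise disjoint balls of radius $r$ contained in $K$.\footnote{\citet{sch} define packings with balls of $\mathbb{R}^d$. No such ball fits in the simplex, so on a literal reading all packing numbers vanish and condition (c) below always holds. Our counterexamples refute that reading too.} In particular, $\Np_r(K)\geq 1$ just says that $K$ contains a ball of radius $r$.

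We use two standard facts about volume. A dilation by $\lambda>0$ multiplies it by $\lambda^{d-1}$, and a bounded convex set is measurable and has the same volume as its closure (see, e.g., \citealp{szabo}). All the conditions and ratios below are unchanged when the sets and the radii are rescaled together. We may therefore construct examples in $\mathbb{R}^{d-1}$, since a small enough copy fits in $\Delta^{d-1}$.

\section{Volume as a Measure of Credal Uncertainty}\label{sec:related}
Measures of credal uncertainty are compared by \citet{hds}. More recently, \citet{gg} have proposed a measure of EU based on the diameter, citing the limitations of the volume reported by \citet{sch}. The statement that concerns us is the following.

Let $\cP\subseteq\Delta^{d-1}$ be compact with $\Vol(\cP)>0$, as we assume throughout. Consider a measurable set $\cQ$ and numbers $0<\epsilon<r$ such that
\begin{itemize}
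\item[(a)] $\cQ\subsetneq\cP$, with remainder $\cQ'\coloneqq\cP\setminus\cQ$;
\item[(b)] $d_H(\cP,\cQ)=\epsilon$;
\item[(c)] $\Np_r(\cP)\geq\Np_{r-\epsilon}(\cQ')$.
\end{itemize}
\citet[Theorem~1]{sch} assert that (a)--(c) imply
\begin{equation}\label{eq:claim}
\frac{\Vol(\cP)-\Vol(\cQ')}{\Vol(\cP)}\geq 1-\Bigl(1-\frac{\epsilon}{r}\Bigr)^{d}.
\end{equation}
The left-hand side equals $\Vol(\cQ)/\Vol(\cP)$, the fraction of the volume that is \emph{retained}. We know of no earlier correction of this assertion, and of no other proof offered for it.

The ideas behind our positive results are classical. Comparing nearby convex bodies through an inscribed ball and a homothety is the usual way to prove continuity of the volume \citep[Section~1.8]{schneider}. The iteration by which we obtain the homothety is adapted from the cancellation law of \citet{radstrom}. Closely related estimates for inner parallel bodies are studied by \citet{matheron}, \citet{hcs}, and \citet{larson}; Theorem~1.2 of the last paper is a perimeter analogue of our Theorem~\ref{thm:main}. Shrinking a set to show that its volume lies near its boundary is a textbook argument \citep[Chapter~2]{bhk}, and Theorem~\ref{thm:shell} is a version of it. What we add is the refutation of \eqref{eq:claim} and the determination of its range of validity. Our proofs invoke none of the results cited in this section.

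\section{Geometry of Credal Perturbations}\label{sec:geometry}
From now on, put $x\coloneqq\epsilon/r\in(0,1)$. By (b), every point of $\cP$ is at distance at most $\epsilon$ from $\cQ$, so $\cQ'$ contains no ball of radius greater than $\epsilon$. Hence
\begin{equation}\label{eq:auto}
x<\tfrac12\quad\Longrightarrow\quad \Np_{r-\epsilon}(\cQ')=0\quad\Longrightarrow\quad\text{(c) holds}.
\end{equation}
For small perturbations, then, the packing condition imposes no restriction. This leads to a counterexample.

\begin{example}\label{ex:balls}
Let $\cP=B_r(0)$ and $\cQ=B_{r-\epsilon}(0)$. Conditions (a) and (b) hold, and $\Np_r(\cP)=1$. The shell $\cQ'$ has thickness $\epsilon$, so it contains no ball of radius greater than $\epsilon/2$. Thus (c) holds whenever $x<2/3$. The retained fraction is $(1-x)^{d-1}$. For $x=2/5$ and any $d\geq 2$, we obtain
\[
\frac{\Vol(\cP)-\Vol(\cQ')}{\Vol(\cP)}=\Bigl(\frac35\Bigr)^{d-1}\leq\frac35<\frac{16}{25}\leq 1-\Bigl(\frac35\Bigr)^{d},
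\]
which contradicts \eqref{eq:claim}. Moreover, for any fixed $x<2/3$, the left-hand side of \eqref{eq:claim} tends to $0$ as $d\to\infty$, while the right-hand side tends to $1$.
\end{example}

The example also locates the error in the original proof. Equation~(4) of \citet{sch} asserts that the fraction of a compact set filled by an optimal packing cannot decrease when the radius is reduced, even if the set is changed. Their proof applies this to $\cP$ at radius $r$ and to $\cQ'$ at radius $r-\epsilon$. In Example~\ref{ex:balls}, these fractions are $1$ and $0$.

\subsection{A valid bound, but only if $\epsilon/r$ is small}\label{sec:valid}
The function $x\mapsto(1-x)^{d-1}+(1-x)^d$ decreases strictly from $2$ to $0$ on $[0,1]$. Let $x_d$ be the point at which it equals $1$, so that
\begin{equation}\label{eq:threshold}
(1-x)^{d-1}\geq 1-(1-x)^d\quad\Longleftrightarrow\quad x\leq x_d.
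\end{equation}
For instance, $x_2=(3-\sqrt5)/2\approx0.382$. From $2(1-x_d)^d<1<2(1-x_d)^{d-1}$ we get
\[
1-2^{-1/d}<x_d<1-2^{-1/(d-1)}\leq\tfrac12,
\]
and so $d\,x_d\to\ln 2$. Our main result says that concentric balls are the worst case.

\begin{theorem}\label{thm:main}
Let $\cP\subseteq\Delta^{d-1}$ be a compact set that contains a ball of radius $r$. Let $\cQ$ be a credal set satisfying (a) and (b) with $\epsilon<r$. Then
\begin{equation}\label{eq:main}
\frac{\Vol(\cP)-\Vol(\cQ')}{\Vol(\cP)}\geq\Bigl(1-\frac{\epsilon}{r}\Bigr)^{d-1},
\end{equation}
with equality for the balls of Example~\ref{ex:balls}. In particular, \eqref{eq:claim} holds whenever $\epsilon/r\leq x_d$.
\end{theorem}

The proof writes each point of a shrunken copy of $\cP$ as a mixture, with geometric weights, of points in the closure of $\cQ$. It uses neither condition (c) nor any property of packings. By contrast, the original argument divides by the packed fraction of $\cQ'$, which by \eqref{eq:auto} is zero on the entire range $x\leq x_d$.

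To obtain \eqref{eq:claim} we have added three assumptions. The first is that $\cQ$ is convex, as every credal set is. The second is $\Np_r(\cP)\geq1$, which the original proof also needs, because it divides by this number. The third is $x\leq x_d$. Each of them is indispensable, even in the presence of (c).

\begin{proposition}\label{prop:sharp}
Fix $d\geq2$ and $x\in(0,1)$. There are compact sets $\cP,\cQ$ that satisfy (a)--(c) with $\epsilon/r=x$ and violate \eqref{eq:claim}. They can be chosen as follows.
\begin{itemize}
\item[(i)] If $x>x_d$, both sets are convex and $\Np_r(\cP)\geq1$.
\item[(ii)] If $x\leq x_d$, we may require either that both sets are convex, or that $\cP$ is convex and $\Np_r(\cP)\geq1$.
\end{itemize}
\end{proposition}

Consequently, for given $d$ and $x$, inequality \eqref{eq:claim} holds for all credal sets satisfying (a)--(c) and $\Np_r(\cP)\geq1$ \emph{if and only if} $x\leq x_d$.

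Two other readings of the original statement should be considered. One could insist that both packing numbers in (c) be positive, and also lower the exponent to the dimension $d-1$ of the simplex. Alternatively, one could ask for \eqref{eq:claim} only for \emph{some} radius satisfying (c). The next result settles both.

\begin{proposition}\label{prop:readings}
Let $d\geq2$.
\begin{itemize}
\item[(i)] There are convex polytopes $\cP,\cQ$ satisfying (a)--(c) such that $\Np_{r-\epsilon}(\cQ')\geq1$ and $\Vol(\cQ)/\Vol(\cP)<1-(1-\epsilon/r)^{d-1}$.
\item[(ii)] Suppose that $\cP,\cQ$ satisfy (a) and (b). There is an $r>\epsilon$ for which both (c) and \eqref{eq:claim} hold if and only if $\Vol(\cQ)>0$.
\end{itemize}
\end{proposition}

The first reading is therefore false. The second is true for sets $\cQ$ of positive volume, but only because the right-hand side of \eqref{eq:claim} tends to $0$ as $r\to\infty$. If the radius must also satisfy $\Np_r(\cP)\geq1$, then Example~\ref{ex:balls} refutes the second reading as well, since reducing $r$ only increases that right-hand side.

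\subsection{Concentration near the boundary in higher dimensions}\label{sec:shell}
\citet{sch} interpret \eqref{eq:claim} as saying that most of the volume lies near the boundary. That interpretation calls for a lower bound on the \emph{lost} fraction $\Vol(\cQ')/\Vol(\cP)$. One might suspect a misprint, with $\cQ'$ written in place of $\cQ$ in \eqref{eq:claim}. However, \eqref{eq:main} gives
\[
\frac{\Vol(\cP)-\Vol(\cQ)}{\Vol(\cP)}\leq 1-(1-x)^{d-1}<1-(1-x)^d,
\]
so the amended inequality fails for \emph{every} pair covered by Theorem~\ref{thm:main}. A ball inside $\cP$ limits the loss from above. To bound the loss from below, we use a ball around $\cP$.

\begin{theorem}\label{thm:shell}
Let $\cP\subseteq\Delta^{d-1}$ be compact with positive volume. Pick $z\in H$, put $R\coloneqq\max_{p\in\cP}\|p-z\|$, and let $0<\epsilon<R$.
\begin{itemize}
\item[(i)] If $\cQ$ is measurable and $B_\epsilon(q)\subseteq\cP$ for all $q\in\cQ$, then
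\begin{equation}\label{eq:shell}
\frac{\Vol(\cP)-\Vol(\cQ)}{\Vol(\cP)}\geq1-\Bigl(1-\frac{\epsilon}{R}\Bigr)^{d-1}.
\end{equation}
\item[(ii)] If $\cP$ is convex and $z\in\cP$, then $\cQ\coloneqq z+(1-\epsilon/R)(\cP-z)$ is a credal set that satisfies (a) and (b), and for which \eqref{eq:shell} holds with equality.
\end{itemize}
\end{theorem}

By part (i), the points within distance $\epsilon$ of the boundary of $\cP$ carry at least a fraction $1-(1-\epsilon/R)^{d-1}$ of its volume. Concentric balls show that this is sharp, so the exponent cannot be raised to $d$. Part (ii) expresses the lack of robustness. The simplex has diameter $\sqrt2$, so $R\leq\sqrt2$ there, and a perturbation of Hausdorff size $\epsilon$ can leave no more than a fraction $e^{-(d-1)\epsilon/\sqrt2}$ of the volume. We illustrate this in the setting of \citet[Example~2]{sch}.

\begin{example}
An agent replaces the vacuous credal set $\cP=\Delta^{d-1}$ by the set $\cQ$ of distributions that give every label probability at least $\eta/d$, where $0<\eta<1$. This is Theorem~\ref{thm:shell}(ii) with $z$ the uniform distribution, $R=\sqrt{1-1/d}$, and $\epsilon=\eta R$. Hence $d_H(\cP,\cQ)<\eta$, while $\Vol(\cQ)/\Vol(\cP)=(1-\eta)^{d-1}$. For $d=1000$ and $\eta=0.01$, this ratio is below $5\cdot10^{-5}$.
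\end{example}

\section{Conclusion}\label{sec:concl}
The main theorem of \citet{sch} does not hold in its stated generality. For credal sets containing a ball of radius $r$, its inequality is guaranteed precisely when $\epsilon/r\leq x_d$, and it then follows from one inclusion between sets.

Their warning about the volume nevertheless stands: with many labels, credal sets that are close in Hausdorff distance can have volumes of very different orders of magnitude. An inscribed ball bounds how much volume a perturbation can remove, and a circumscribed ball shows how much some perturbation does remove. Both facts rest only on the way volume scales under dilation.

\begin{thebibliography}{99}

\bibitem[Blum et~al.(2020)]{bhk}
A.~Blum, J.~Hopcroft, and R.~Kannan.
\emph{Foundations of Data Science}. Cambridge University Press, 2020.

\bibitem[Gonz\'alez-Garc\'ia et~al.(2026)]{gg}
X.~Gonz\'alez-Garc\'ia, S.~L. Chau, J.~Rodemann, M.~Caprio, K.~Muandet, H.~Bustince, S.~Destercke, E.~H\"ullermeier, and Y.~Sale.
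Quantification of credal uncertainty: A distance-based approach. arXiv:2603.27270, 2026.

\bibitem[Hern\'andez Cifre and Saor\'in(2010)]{hcs}
M.~A. Hern\'andez Cifre and E.~Saor\'in.
On the volume of inner parallel bodies. \emph{Advances in Geometry}, 10(2):275--286, 2010.

\bibitem[H\"ullermeier and Waegeman(2021)]{hw}
E.~H\"ullermeier and W.~Waegeman.
Aleatoric and epistemic uncertainty in machine learning: An introduction to concepts and methods. \emph{Machine Learning}, 110:457--506, 2021.

\bibitem[H\"ullermeier et~al.(2022)]{hds}
E.~H\"ullermeier, S.~Destercke, and M.~H. Shaker.
Quantification of credal uncertainty in machine learning: A critical analysis and empirical comparison. In \emph{Uncertainty in Artificial Intelligence}, PMLR 180:548--557, 2022.

\bibitem[Larson(2016)]{larson}
S.~Larson.
A bound for the perimeter of inner parallel bodies. \emph{Journal of Functional Analysis}, 271:610--619, 2016. arXiv:1508.06414.

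\bibitem[Matheron(1978)]{matheron}
G.~Matheron.
La formule de Steiner pour les \'erosions. \emph{Journal of Applied Probability}, 15(1):126--135, 1978.

\bibitem[R{\aa}dstr\"om(1952)]{radstrom}
H.~R{\aa}dstr\"om.
An embedding theorem for spaces of convex sets. \emph{Proceedings of the American Mathematical Society}, 3:165--169, 1952.

\bibitem[Sale et~al.(2023)]{sch}
Y.~Sale, M.~Caprio, and E.~H\"ullermeier.
Is the volume of a credal set a good measure for epistemic uncertainty? In \emph{Uncertainty in Artificial Intelligence}, PMLR 216:1795--1804, 2023. arXiv:2306.09586.

\bibitem[Schneider(2014)]{schneider}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem[Szab\'o(1997)]{szabo}
L.~Szab\'o.
A simple proof for the Jordan measurability of convex sets. \emph{Elemente der Mathematik}, 52:84--86, 1997.

\bibitem[Walley(1991)]{walley}
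P.~Walley.
\emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the origin of $H$ so that $B_r(0)\subseteq\cP$. Then $B_\epsilon(0)\subseteq x\cP$. By (b), every $p\in\cP$ can therefore be written as $p=q_0+xp_1$, with $q_0$ in the closure $\overline{\cQ}$ and $p_1\in\cP$. Write $p_1=q_1+xp_2$ in the same way, and continue. Since $\cP$ is bounded and $x<1$, the remainder $x^kp_k$ tends to $0$, and
\[
(1-x)p=\sum_{k\geq0}(1-x)x^k\,q_k .
\]
The weights $(1-x)x^k$ are positive and sum to $1$, so this point lies in the closed convex set $\overline{\cQ}$. Thus $(1-x)\cP\subseteq\overline{\cQ}$, and $(1-x)^{d-1}\Vol(\cP)\leq\Vol(\overline{\cQ})=\Vol(\cQ)$. This is \eqref{eq:main}. Equality was computed in Example~\ref{ex:balls}, and the last assertion follows from \eqref{eq:threshold}.
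\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We work in $\mathbb{R}^{d-1}$, with any $r>0$ and $\epsilon=xr$.

(i) If $x_d<x<2/3$, the balls of Example~\ref{ex:balls} violate \eqref{eq:claim}, by \eqref{eq:threshold}. For $x\geq2/3$ there are two cases.
\begin{itemize}
\item Let $d=2$. Put $L=\epsilon/(1-x)$, $\cP=[0,L]$, and $\cQ=[\epsilon,L]$. Then (a) and (b) hold, and $\Np_r(\cP)\geq1$ because $L\geq2r$. Since $\cQ'=[0,\epsilon)\subseteq(1-x)\cP$ and $r-\epsilon=(1-x)r$, condition (c) follows by scaling. The retained fraction is $x$, which is less than $1-(1-x)^2$.

\item Let $d\geq3$. Put $\lambda=\sqrt{1-(1-x)^2}$ and $L=\epsilon/(1-\lambda)$. As $\lambda\geq\sqrt8/3>1-x$, we have $L>r$. Let
\[
T=\operatorname{diag}(L,r,\dots,r),\qquad \cP=TB_1(0),\qquad \cQ=\lambda\cP .
\]
Then (a) holds and $B_r(0)\subseteq\cP$. Every $p\in\cP$ is within $(1-\lambda)L=\epsilon$ of $\lambda p\in\cQ$, and the point $Le_1\in\cP$ is at distance at least $\epsilon$ from $\cQ\subseteq B_{\lambda L}(0)$. Here $e_j$ denotes the $j$-th coordinate vector. This gives (b).

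Suppose that $\cQ'$ contained a ball of radius $r-\epsilon=(1-x)r$, with center $Tm$. Then $\|m\|>\lambda$ and $\|m\pm(1-x)e_2\|\leq1$. Averaging the squares of the last two norms yields
\[
1\geq\|m\|^2+(1-x)^2>\lambda^2+(1-x)^2=1,
\]
a contradiction. So (c) holds. The retained fraction is
\[
\lambda^{d-1}\leq\lambda^2=1-(1-x)^2<1-(1-x)^d .
\]
\end{itemize}

(ii) Since $x\leq x_d<1/2$, condition (c) follows from (a) and (b), by \eqref{eq:auto}. For the first alternative, take $\cP=B_\epsilon(0)$ and $\cQ=\{0\}$. For the second, take $\cP=B_r(0)$ and let $\cQ$ be the union of the spheres about $0$ with radii $r-k\epsilon$, for $k=1,\dots,\lfloor r/\epsilon\rfloor$. In both cases (a) and (b) hold and $\Vol(\cQ)=0$, whereas the right-hand side of \eqref{eq:claim} is positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:readings}]
(i) Let $\cP=\Delta^{d-1}$, and let $\rho\in(0,1)$ be its inradius. The map $s\mapsto\Np_s(\cP)$ sends the interval $(0,\rho)$ into the positive integers, so it is not injective. Choose $0<s<r<\rho$ with $\Np_s(\cP)=\Np_r(\cP)$, and put
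\[
h=\sqrt{\frac{d}{d-1}},\qquad t=\frac{r}{s+h}\in(0,1),\qquad \cQ=\{p\in\cP:p_1\leq1-t\}.
\]
The distance to $\cQ$ is a convex function, so its maximum over $\cP$ is attained at a vertex. The only vertex outside $\cQ$ is $e_1$. For $q\in\cQ$, the Cauchy--Schwarz inequality gives
\[
\|e_1-q\|^2\geq(1-q_1)^2\Bigl(1+\frac1{d-1}\Bigr)\geq t^2h^2,
\]
with equality at $q=(1-t,\frac{t}{d-1},\dots,\frac{t}{d-1})$. Hence $\epsilon=th$ and $r-\epsilon=ts>0$.

The set $\cQ'$ is contained in the simplex $(1-t)e_1+t\cP$ and contains its relative interior. Since $s<\rho$, it follows that
\[
1\leq\Np_{ts}(\cQ')\leq\Np_s(\cP)=\Np_r(\cP),
\]
so (c) holds. Finally, $1-x=ts/r<t$, and the retained fraction is $1-t^{d-1}<1-(1-x)^{d-1}$.

(ii) If $\Vol(\cQ)=0$, then \eqref{eq:claim} fails for every $r>\epsilon$. Otherwise, take any $r>d\epsilon\Vol(\cP)/\Vol(\cQ)$. Then $x<1/2$, so (c) holds by \eqref{eq:auto}. Bernoulli's inequality gives $1-(1-x)^d\leq dx<\Vol(\cQ)/\Vol(\cP)$.
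\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shell}]
Take $z$ as the origin of $H$, and put $\lambda=1-\epsilon/R$.

(i) Let $q\in\cQ$. From $B_\epsilon(q)\subseteq\cP\subseteq B_R(0)$ we get $\|q\|\leq R-\epsilon$. Therefore
\[
\|\lambda^{-1}q-q\|=\frac{\epsilon\,\|q\|}{R-\epsilon}\leq\epsilon,
\]
and so $\lambda^{-1}q\in\cP$. Thus $\cQ\subseteq\lambda\cP$, and $\Vol(\cQ)\leq\lambda^{d-1}\Vol(\cP)$.

(ii) Now $\cQ=\lambda\cP$. This set is convex and has volume $\lambda^{d-1}\Vol(\cP)$. It lies in $\cP$, because $\cP$ is convex and contains $0$. Every $p\in\cP$ is within $(1-\lambda)R=\epsilon$ of $\lambda p\in\cQ$, and a point of $\cP$ of norm $R$ is at distance at least $\epsilon$ from $\cQ\subseteq B_{R-\epsilon}(0)$. Hence (a) and (b) hold.
\end{proof}

\section{Cancellation of convex sets}\label{app:radstrom}
For comparison with the proof of Theorem~\ref{thm:main}, we record the result of \citet{radstrom} from which its iteration is adapted.

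\begin{theorem}[R{\aa}dstr\"om]
Let $A,B,C$ be nonempty subsets of a real normed space, with $B$ closed and convex and $C$ bounded. If $A+C\subseteq B+C$, then $A\subseteq B$.
\end{theorem}

When $\cP$ is convex, the inclusion $(1-x)\cP\subseteq\overline{\cQ}$ is the case $A=(1-x)\cP$, $B=\overline{\cQ}$, $C=x\cP$. The geometric series in Appendix~\ref{app:proofs} establishes the inclusion directly, and without assuming that $\cP$ is convex.

\end{document}
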